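# There Is No Fastest Learning Automaton: The Exact Price of Being Fast in All Environments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Learning Automata (LA) are ranked by the number of iterations they need to reach a given accuracy, and discretized Estimator Algorithms are usually regarded as the fastest. We determine how fast a single ε-optimal scheme can be in all environments at once. With $r\ge2$ actions, the largest fraction of the best possible speed that one scheme can guarantee everywhere is *exactly* $1/r$. Hence no fastest LA exists. A classical counting rule attains this fraction, whereas the Discretized Pursuit Algorithm (DPA) guarantees no positive fraction. For large $r$ we also solve the problem on every restricted range of reward probabilities. The optimal fraction is $(16+o(1))/r$ if the range is bounded away from 0, and $(\kappa+o(1))/r$, with $\kappa\approx6.18$, if it is bounded away from 1 only. Finally, every speed that any scheme can attain is attained by a fixed-structure automaton with a nearly minimal number of states.

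**Keywords:** *Learning Automata, ε-optimality, Pursuit algorithms, Speed of convergence, Best-arm identification.*

## 1 Introduction

A learning automaton repeatedly chooses one of $r$ actions and receives a random reward or penalty. An absorbing automaton eventually commits to one action. It is ε-optimal if, in each environment, raising its resolution parameter drives the probability of a wrong commitment to zero [2].

Much of the history of LA is a search for speed. Fixed Structure Stochastic Automata (FSSA) [3] were followed by variable-structure schemes, by Estimator Algorithms [4], and by their discretized versions, notably the DPA [5]. In the usual comparison, each scheme's parameter is tuned to a test environment until a prescribed accuracy is reached, and the mean times to convergence are then reported [6]. Zhang, Oommen, Granmo and Jiao [1], whose work is our starting point, study the ε-optimality of the DPA because it belongs to the family regarded as the fastest.

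### 1.1 Problem Statement

Is there an ε-optimal scheme that wins this comparison in every environment? If not, how close can one scheme come, and does it need running estimates to do so?

**Prior Results on LA:** The convergence analyses [1, 7] and the finite-time analyses [8, 9] concern particular pursuit algorithms. They place no limit on what other automata can do.

**Prior Results on Sequential Identification:** Chernoff [10] found the optimal speed for finitely many hypotheses. Garivier and Kaufmann [11] found it when the same error bound must hold in every environment. For a common sampling budget, the cost of not knowing the environment is studied in [13–16]. An ε-optimal automaton obeys neither restriction, since both its accuracy and its duration may vary with the environment. Information inequalities at an algorithm's own error rates appear in [17], and a related failure of universality in channel coding appears in [18]. To our knowledge, the optimal ratios below are new.

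**Contributions of this Paper:** Theorem 1 gives the best speed guarantee for every range of reward probabilities. Theorem 2 shows that small FSSA attain all attainable speeds.

**Borrowed Ideas:** We use the competitive minimax viewpoint of [19], the change-of-measure inequality of [12], and the counting rule of [20, 21]. Our automaton combines Tsetlin's chains [3] with the guess-and-verify principle, as used in [22]. The lower bound on its memory is of the Hellman–Cover type [23].

## 2 Overview of the Model and of the Results

We use the following notation.

- $J=(a,b)$, with $0\le a<b\le1$: the range of the reward probabilities.
- $\mathcal D$: the set of environments $d\in J^r$ with a unique largest coordinate. Action $\alpha_i$ is rewarded with probability $d_i$, independently at each selection.
- $\mathrm{Alt}(d)$: the environments in $\mathcal D$ whose best action differs from that of $d$.
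- $\mathrm{kl}(p,q)$: the relative entropy between two Bernoulli laws.
- $\mathrm{KL}_n(d,d')=\sum_i n_i\,\mathrm{kl}(d_i,d_i')$ and $|n|=\sum_i n_i$, for $n\in[0,\infty)^r$.

A *scheme* is a sequence of procedures indexed by a resolution $N$. The $N$th procedure selects actions by any rule, possibly randomized, and commits to an action at a stopping time $T_N$. Let $e_N(d)$ be the probability that it fails to commit to the best action. The scheme is *ε-optimal* if $e_N(d)\to0$ for every $d\in\mathcal D$. Its *speed* at $d$ is

$$\liminf_{N\to\infty}\frac{\ln(1/e_N(d))}{E_d[T_N]}.$$

Thus a scheme of speed $s$ needs about $\ln(1/\delta)/s$ iterations when tuned to a small error $\delta$. A function $s:\mathcal D\to(0,\infty)$ is *attainable* if some ε-optimal scheme has speed at least $s(d)$ at every $d$.

Our benchmark is Chernoff's quantity

$$s^*(d)=\max_{|w|=1}\ \min\{\mathrm{KL}_w(d,d'):\ d'\in\mathrm{Alt}(d)\text{ is a relabeling of }d\}.$$

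Lemma 2 shows that this is the supremum of the speeds that ε-optimal schemes can achieve at $d$ regardless of how the actions are labeled. A fastest scheme would therefore attain $s^*$. Define

$$\rho_r(J)=\sup\{\rho:\ \rho s^*\text{ is attainable}\},\qquad \kappa=\min_{L>1}\frac{L^2}{L\ln L-L+1}\approx6.18 .$$

**Theorem 1**

1. *If $J=(0,1)$, then $\rho_r(J)=1/r$ for every $r\ge2$.*
2. *If $a=0$ and $b<1$, then $r\rho_r(J)\to\kappa$ as $r\to\infty$.*
3. *If $a>0$, then $r\rho_r(J)\to16$ as $r\to\infty$.*

By part 1, for every ε-optimal scheme there is an environment in which another ε-optimal scheme is almost $r$ times faster.

We say that $n$ *covers* a function $I$ at $d$ if $\mathrm{KL}_n(d,d')\ge I(d')$ for all $d'\in\mathrm{Alt}(d)$. An FSSA is a finite-state machine whose transition and output rules do not depend on time.

**Theorem 2** *For $s:\mathcal D\to(0,\infty)$, the following are equivalent.*

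1. *$s$ is attainable.*
2. *There is a function $I:\mathcal D\to(0,\infty)$ that is covered at each $d$ by some $n(d)$ with $|n(d)|\le I(d)/s(d)$.*
3. *For every sequence $\omega(N)\to\infty$, $s$ is attained by a scheme of absorbing FSSA that have at most $N\omega(N)$ states for large $N$, and that satisfy $e_N(d)\le e^{-N}$ eventually for each $d$.*

We record some elementary facts. First,

$$\mathrm{kl}(p,q)=\int_p^q\frac{u-p}{u(1-u)}\,du,\qquad p\ln\frac1q-\ln2\le\mathrm{kl}(p,q)\le\frac{(p-q)^2}{q(1-q)}.\tag{1}$$

For $y<x$, put $K(y,x)=\max\{\mathrm{kl}(y,x),\mathrm{kl}(x,y)\}$ and

$$\lambda(y,x)=\ln\frac{x(1-y)}{y(1-x)},\qquad h(y,x)=\frac{(x-y)^2}{x(1-y)}=(x-y)\left(1-e^{-\lambda(y,x)}\right).$$

Since $u(1-u)\le x(1-y)$ on $[y,x]$,

$$\mathrm{kl}(p,q)\ge\frac12\left(\frac{p-q}{x-y}\right)^2h(y,x)\qquad\text{for }p,q\in[y,x].\tag{2}$$

Also,

$$\mathrm{kl}(y,x)+\mathrm{kl}(x,y)=(x-y)\lambda(y,x)\le(1+\lambda(y,x))\,h(y,x).\tag{3}$$

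When one environment $d$ is under discussion, we number its actions so that $d_1>d_2\ge\dots\ge d_r$. For $j\ge2$ we write

$$g_j=d_1-d_j,\quad k_j=\mathrm{kl}(d_j,d_1),\quad \lambda_j=\lambda(d_j,d_1),\quad h_j=h(d_j,d_1),$$

and we set $K(d)=K(d_2,d_1)$. Note that $h_2\le h_j\le g_j\le d_1$. Taking $w=(1,0,\dots,0)$ in the definition of $s^*$ gives a lower bound, and exchanging the two best actions gives an upper bound:

$$\mathrm{kl}(d_1,d_2)\le s^*(d)\le K(d).\tag{4}$$

## 3 The Speeds of Two Previous Schemes

The DPA initializes its estimates by selecting each action a fixed number of times, and starts from the uniform action probability vector. On each reward it lowers every probability except that of the best-estimated action by $\Delta=1/(rN)$, stopping at zero, and gives the freed mass to that action. It commits on reaching a unit vector.

The *counting rule* [20, 21] selects the surviving actions in rotation. After each round it discards every action that trails the leader by $N$ rewards, and it commits when one action remains.

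**Theorem 3** *The speed of the DPA is at most*

$$\min\left\{\ln\frac r{d_2},\ \ \frac{d_1}{d_r}\cdot\frac{k_2}{2r}\right\}.$$

*The counting rule is ε-optimal and has speed at least $s^*(d)/r$.*

**Proof:** *First bound.* With probability at least $c(d)(d_2/r)^N$, where $c(d)>0$, the initialization always rewards $\alpha_2$ and never rewards another action, and $\alpha_2$ is then selected and rewarded $N$ times in a row. The DPA then errs. Since $T_N\ge N$, the first bound follows.

*Second bound.* Fix a small $\eta>0$. Let $d'$ be $d$ with $d_1$ replaced by $d_2-2\eta$, and let $\beta=\min_i d_i'$. Draw the responses of each action in advance. Under $d'$, with a probability $c>0$ independent of $N$, all running averages of $\alpha_1$ lie below $d_2-\eta$ and all those of $\alpha_2$ lie above it. On this event the probability $p_1$ of selecting $\alpha_1$ falls at each of the first $N$ rewards and then stays at zero.

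For $k\le N$, let $X_k$ count the selections of $\alpha_1$ after the $(k-1)$th reward and up to the $k$th, provided $p_1=(N-k+1)\Delta$ during that period. Otherwise let $X_k=0$. Given the past, $X_k$ has mean at most $(N-k+1)\Delta/\beta$ and second moment at most $2/\beta^2$. By Chebyshev's inequality, with $d'$-probability at least $c-o(1)$, the DPA never commits to $\alpha_1$ and selects it at most $\nu=\lceil(1+\eta)N/(2r\beta)\rceil$ times.

This last event involves only the first $\nu$ responses of $\alpha_1$. Their log-likelihood ratio is $\nu(\mathrm{kl}(d_1',d_1)+o(1))$ in $d'$-probability. Hence $\ln(1/e_N(d))\le\nu(\mathrm{kl}(d_1',d_1)+o(1))$. Committing requires $N$ rewards, so $E_d[T_N]\ge N/d_1$. Now let $\eta\to0$.

*The counting rule.* Let $Z_j(t)$ be the number of rewards among the first $t$ responses of $\alpha_1$, minus the same number for $\alpha_j$. Then $e^{-\lambda_jZ_j(t)}$ is a martingale, so $e_N(d)\le(r-1)e^{-N\lambda_2}$.

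Unless $\alpha_1$ is discarded, the rule stops by the time every $Z_j$ has reached $N$. This takes $(1+o(1))N/g_2$ rounds on average. If $\alpha_1$ is discarded, $O(N^2)$ further rounds suffice on average. The speed is thus at least $g_2\lambda_2/r$, which is at least $s^*(d)/r$ by (3) and (4). ∎

If $d_2=\dots=d_r=1/2$ and $d_1\to1$, then $s^*(d)\ge k_2/(r-1)\to\infty$, while the speed of the DPA stays bounded. So the DPA guarantees no positive fraction of $s^*$.

The DPA also loses away from the boundary. If $0<a<b\le1/2$, then $k_2\le\mathrm{kl}(d_1,d_2)\le s^*(d)$ by (1) and (4). Theorem 1 therefore gives, as $r\to\infty$, a scheme at least $(32-o(1))a/b$ times as fast as the DPA in *every* environment of $\mathcal D$.

## 4 The Price of Being Fast Everywhere: The Proof

The proof has four steps. We first show that the error exponents of any scheme define a function $I$ that its sampling must cover. Next, we turn any such function into an FSSA. We then bound $\rho_r$ from above by leading a scheme around a cycle of environments. Finally, we construct a function $I$ that matches the bound on each restricted range.

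### 4.1 The Covering Condition

We prove that statement 1 of Theorem 2 implies statement 2. Let $L_N(d)=\ln(1/e_N(d))$, which tends to infinity, and let $V_N(d)$ be the vector of expected selection counts. Positive speed makes $V_N(d)$ finite for large $N$.

By [12, Lemma 1], every event $F$ determined by an almost surely finite stopping time $T_N$ satisfies

$$\mathrm{KL}_{V_N(d)}(d,d')\ge\mathrm{kl}(\Pr\nolimits_d F,\Pr\nolimits_{d'}F).$$

Let $F$ be commitment to the best action of $d$. For $d'\in\mathrm{Alt}(d)$, (1) gives

$$\mathrm{KL}_{V_N(d)}(d,d')\ge(1-e_N(d))L_N(d')-\ln2.$$

Moreover, $|V_N(d)|\le(1+o(1))L_N(d)/s(d)$. Hence $L_N(d')=O(L_N(d))$ whenever the best actions differ. By passing through a third environment, this holds for all pairs.

Fix $d^0\in\mathcal D$ and a nonprincipal ultrafilter on the positive integers. Let $I(d)$ and $n(d)$ be the limits along it of $L_N(d)/L_N(d^0)$ and $V_N(d)/L_N(d^0)$. These limits are finite, $I$ is positive, and statement 2 follows. ∎

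Put $w(d)=n(d)/|n(d)|$. Then $s(d)I(d')\le I(d)\,\mathrm{KL}_{w(d)}(d,d')$ for $d'\in\mathrm{Alt}(d)$. Multiplying these inequalities eliminates $I$. For every cycle $d^0,d^1,\dots,d^q=d^0$ with $d^{t+1}\in\mathrm{Alt}(d^t)$, we obtain

$$\prod_{t<q}s(d^t)\le\prod_{t<q}\mathrm{KL}_{w(d^t)}(d^t,d^{t+1}).\tag{5}$$

We call the factors on the right the *costs* of the steps.

### 4.2 A Fixed-Structure Automaton for Every Attainable Speed

Statement 3 of Theorem 2 implies statement 1 trivially. We now assume statement 2 and prove statement 3.

Choose each $n(d)$ to be a covering vector of least total $\tau(d)=|n(d)|$. This is possible because the covering vectors form a closed set. We claim that

$$\limsup_{x\to d}\tau(x)\le\tau(d).\tag{6}$$

Indeed, as $x\to d$ we have $|\mathrm{kl}(x_i,q)-\mathrm{kl}(d_i,q)|\le o(1)(1+\mathrm{kl}(d_i,q))$ uniformly in $q$. Also, $\sum_i\mathrm{kl}(d_i,d_i')$ is bounded away from zero on $\mathrm{Alt}(d)$. So for every $\eta>0$, the vector $n(d)+(\eta,\dots,\eta)$ covers $I$ at all $x$ sufficiently near $d$.

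Let the integer $B=B(N)$ tend to infinity so slowly that $B^{r+3}\le\omega(N)$ for large $N$. The automaton repeats the following round.

1. **Guess.** Select each action $B$ times, and let $x$ be the vector of reward frequencies. If $x\notin\mathcal D$ or $\tau(x)>\ln B$, end the round. Otherwise set the depth to 1.
2. **Test.** Select each $\alpha_i$ exactly $\lceil Bn_i(x)+B^{7/8}\rceil$ times. The test *passes* if, for every $i$, the reward frequency of $\alpha_i$ in this test is within $B^{-1/4}$ of $x_i$.
3. **Move.** Increase the depth by one after a pass, and decrease it by one otherwise. At depth 0, end the round. At depth $N$, commit to the best action of $x$. At any other depth, test again.

For large $B$, a test has length at most $2B\ln B$. The automaton stores the guess, the depth, its position within a test, one reward count and one flag. It therefore has at most $NB^{r+3}$ states.

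Fix the true environment $d$, and let $\pi(x)$ be the probability that a test of the guess $x$ passes.

*Duration.* With probability at least $1-2re^{-2B^{1/3}}$, the guess is within $B^{-1/3}$ of $d$ in every coordinate. For such guesses, Hoeffding's inequality gives $\pi(x)=1-o(1)$, and (6) bounds the length of a test by $(1+o(1))B\tau(d)$. The round then commits with probability $1-o(1)$, and uses at most $N/(2\pi(x)-1)$ tests on average.

For any other guess, the round uses at most $2N$ tests on average. This is because a nearest-neighbor walk with constant bias, started at 1 and stopped at $0$ or $N$, visits each state at most twice on average. Rounds are independent and identically distributed, so

$$E_d[T_N]\le(1+o(1))NB\tau(d).$$

*Accuracy.* Suppose a tested guess $x$ has the wrong best action. Then $\mathrm{KL}_{n(x)}(x,d)\ge I(d)$, and $\sum_i\mathrm{kl}(x_i,d_i)\ge c(d)>0$. The function $\mathrm{kl}(\cdot,d_i)$ changes by $O(B^{-1/4}\ln B)$ over a distance $B^{-1/4}$. Chernoff's bound therefore gives, uniformly in such $x$ and for large $B$,

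$$\ln\frac1{\pi(x)}\ge BI(d)+c(d)B^{7/8}-O(B^{3/4}\ln^2B)\ge BI(d)+\ln2 .$$

The walk reaches depth $N$ with probability at most $(\pi/(1-\pi))^{N-1}\le e^{-(N-1)BI(d)}$. A round commits with probability at least $1/2$, so $e_N(d)\le2e^{-(N-1)BI(d)}$.

The speed is thus at least $I(d)/\tau(d)\ge s(d)$, and Theorem 2 is proved. ∎

**Remark:** The number of states is optimal up to the arbitrarily slow factor $\omega$. By the matrix-forest theorem, the absorption probabilities of a $\mu$-state FSSA are ratios of sums of products of fewer than $\mu$ transition probabilities. Between $d$ and a fixed $d'\in\mathrm{Alt}(d)$, each transition probability changes by at most a factor $\gamma(d,d')$. Hence $e_N(d)\ge\gamma^{-2\mu}(1-e_N(d'))$, and an error of $e^{-N}$ requires $\Omega(N)$ states.

We shall repeatedly use the function $I_0(d)=1+\lambda_2$, and the vector $n^0$ given by $n^0_1=9/h_2$ and $n^0_j=9/h_j$ for $j\ge2$.

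**Lemma 1** *The vector $n^0$ covers $I_0$ at $d$.*

**Proof:** Let $d'\in\mathrm{Alt}(d)$ have best action $\alpha_j$, and put $Q=\mathrm{kl}(d_1,d_1')+\mathrm{kl}(d_j,d_j')$. One of these two coordinates reaches or crosses the midpoint of $[d_j,d_1]$, so $Q\ge h_j/8$ by (2). Also,

$$Q=\mathrm{kl}(d_j,d_1')+\mathrm{kl}(d_1,d_j')+g_j\lambda(d_1',d_j')\ge h_j\,(I_0(d')-1).$$

Hence $I_0(d')\le9Q/h_j\le\mathrm{KL}_{n^0}(d,d')$. ∎

**Lemma 2** *The value $s^*(d)$ is the supremum, over attainable $s$, of the minimum of $s$ over the relabelings of $d$.*

**Proof:** Let $s$ be attainable, and let $\bar d$ be a relabeling of $d$ at which the corresponding $I$ is smallest. Then $s(\bar d)\le\mathrm{KL}_{w(\bar d)}(\bar d,d')$ for all relabelings $d'\in\mathrm{Alt}(\bar d)$. Hence $s(\bar d)\le s^*(d)$.

Conversely, let $I$ equal $1+\eta$ on the relabelings of $d$ and $\eta$ elsewhere. It is covered everywhere by $(1+\eta)n^0$. At each relabeling of $d$ it is also covered by $w/s^*(d)+\eta n^0$, where $w$ is the maximizer in the definition of $s^*$. Apply Theorem 2 and let $\eta\to0$. ∎

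### 4.3 The Upper Bounds

Suppose that $\rho s^*$ is attainable, and let $w(\cdot)$ be as in (5).

**The range $(0,1)$.** Fix $m\ge1$ and $0<\epsilon\le1/10$. Define $\epsilon_0<\epsilon_1<\dots<\epsilon_{2m}=\epsilon$ downwards, by requiring that $L_i=\ln(1/\epsilon_i)$ satisfy

$$L_i=L_{i+1}/\epsilon_{i+1}^2 .$$

Put $\ell_0=L_0$ and $\ell_t=L_{2t-1}$ for $1\le t\le m$. All these numbers exceed $1/\epsilon^2$.

An environment of *level 0* has one coordinate equal to $1-\epsilon_0$ and all others equal to $\epsilon_0$. An environment of *level* $t\ge1$ has one of two forms.

| Type | Best action | Second-best action | All other actions |
|---|---|---|---|
| A | $1-\epsilon_{2t-1}$ | $\epsilon_{2t}$ | at most $\epsilon_{2t-2}$ |
| B | $1-\epsilon_{2t}$ | $\epsilon_{2t-1}$ | at most $\epsilon_{2t-2}$ |

We claim that every environment of level $t$ satisfies

$$s^*\ge(1-3\epsilon)\ell_t.\tag{7}$$

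For level 0 and for type B, (1) and (4) give $s^*\ge(1-\epsilon)\ell_t-\ln2\ge(1-2\epsilon)\ell_t$.

For type A, use the weights $(\epsilon,1-\epsilon,0,\dots,0)$. A relabeling that changes the best action falls into one of three cases.

- It gives $\alpha_2$ the top value. The divergence at $\alpha_2$ is then at least $(1-2\epsilon)\ell_t$.
- It gives $\alpha_2$ a lower value. The divergence at $\alpha_2$ is then at least $\epsilon_{2t}L_{2t-2}-\ln2\ge\ell_t$.
- It leaves $\alpha_2$ unchanged. Then $\alpha_1$ receives a value at most $\epsilon_{2t-2}$, and its divergence is at least $L_{2t-2}/2-\ln2\ge\ell_t/\epsilon$.

This proves (7).

Start from an environment $d^0$ of level 0. Given $d^{t-1}$, choose an action whose weight in $w(d^{t-1})$ is at most $1/r$. Form $d^t$ by changing two coordinates, as follows.

- If the chosen action is the best one, lower it to $\epsilon_{2t-1}$ and raise any other action to $1-\epsilon_{2t}$. The result has type B.
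- Otherwise, raise it to $1-\epsilon_{2t-1}$ and lower the best action to $\epsilon_{2t}$. The result has type A.

Since $\mathrm{kl}(p,q)\le\ln(1/\min\{q,1-q\})$, either step costs at most

$$\ell_t/r+L_{2t}\le(1/r+\epsilon)\ell_t .$$

Finally, return from $d^m$ to $d^0$. If they have the same best action, pass through another environment of level 0. This takes $q\in\{1,2\}$ steps, each of cost at most $\ell_0$. By (5) and (7), the factors $\ell_t$ cancel, leaving

$$(\rho(1-3\epsilon))^{m+q}\le(1/r+\epsilon)^m .$$

Letting $m\to\infty$ and then $\epsilon\to0$ gives $\rho\le1/r$. Together with Theorem 3, this proves part 1 of Theorem 1.

**Restricted ranges.** Let $m=\lfloor\sqrt r\rfloor$, and take $y<x_0<\dots<x_m$ in $J$. Start from $d^0=(x_0,y,\dots,y)$. At step $t$, choose the action of least weight among those still at $y$, and raise it to $x_t$. This costs at most $\mathrm{kl}(y,x_t)/(r-m)$. The return from $d^m$ to $d^0$ costs at most $\mathrm{kl}(x_m,y)$. By (4) and (5),

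$$\rho^{m+1}(r-m)^m\le\frac{\mathrm{kl}(x_m,y)}{\mathrm{kl}(x_0,y)}\prod_{t=1}^m\frac{\mathrm{kl}(y,x_t)}{\mathrm{kl}(x_t,x_{t-1})}.$$

Taking $x_t=y+\zeta2^t$ and $\zeta\to0$ makes the right side tend to $4^m\cdot4^m=16^m$.

If $a=0$, we may instead take $x_t=\zeta L^t$, and let first $y\to0$ and then $\zeta\to0$. The right side tends to $L^m\left(L/(L\ln L-L+1)\right)^m$, which is $\kappa^m$ for the best $L$.

Set $c=16$ if $a>0$, and $c=\kappa$ if $a=0$. We have shown that

$$\rho_r(J)\le\left(\frac c{r-m}\right)^{m/(m+1)}=\frac{c+o(1)}r .$$

### 4.4 The Matching Lower Bounds

Assume that $J\ne(0,1)$, and keep this value of $c$. The constant enters through the following inequality.

**Lemma 3** *There is $\Lambda\ge0$, depending only on $J$, such that all $y<x<z$ in $J$ satisfy*

$$c\,e^{-\Lambda(z-x)}\,\mathrm{kl}(y,x)\,K(x,z)\le\mathrm{kl}(y,z)^2 .$$

**Proof:** Write $X=\mathrm{kl}(y,x)$ and $Z=\mathrm{kl}(y,z)$.

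*The case $a=0$.* Let $D(p,q)=p\ln(p/q)-p+q$ for $p,q>0$, and note that $D(p,q)\le D(q,p)$ when $p<q$. The function $F(u)=\mathrm{kl}(y,u)$ is convex and vanishes at $y$, so $F(u)/(u-y)$ is increasing. By (1),

$$\mathrm{kl}(z,x)=\int_x^z\left(\frac{z-y}{u-y}-1\right)dF(u)\le\int_X^Z\left(\frac ZF-1\right)dF=D(Z,X),$$

$$\mathrm{kl}(x,z)=\int_x^z\left(1-\frac{x-y}{u-y}\right)dF(u)\le\int_X^Z\left(1-\frac XF\right)dF=D(X,Z).$$

Thus $XK(x,z)\le XD(Z,X)\le Z^2/\kappa$, and $\Lambda=0$ suffices.

*The case $a>0$.* Put $Y=\mathrm{kl}(x,z)$. By (1),

$$Z=X+Y+(x-y)\lambda(x,z),\qquad X\le\frac{(x-y)^2}{2y(1-x)},\qquad Y\le\frac{z(1-x)\lambda(x,z)^2}2 .$$

The last bound uses $u-x\le z(1-x)\lambda(x,u)$ on $[x,z]$. These relations give $Z\ge4\sqrt{XYy/z}$. Since $1/(1-u)$ is increasing,

$$\mathrm{kl}(z,x)\le\frac1x\int_x^z\frac{z-u}{1-u}\,du\le\frac1x\int_x^z\frac{u-x}{1-u}\,du\le\frac zx\,Y.$$

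Hence $K(x,z)\le Yz/x$, and $Z^2\ge16XK(x,z)(y/z)^2$.

If $z-x\ge a(z-y)/16$, then $(z/y)^2\le e^{2(z-y)/a}\le e^{32(z-x)/a^2}$, and $\Lambda=32/a^2$ suffices. Otherwise (1) gives $Y\le aZ/16$. Then $K(x,z)\le Z/16$, and the claim follows from $X\le Z$. ∎

**Lemma 4** *(i) For $y<z$ we have $K(y,z)\le(1+\ln(z/y))\,\mathrm{kl}(y,z)$.*

*(ii) For every $\eta>0$ and all sufficiently small $\xi>0$, all $0<y<x<1$ satisfy*

$$\frac1{\mathrm{kl}\big(y+\xi(x-y),\,x-\xi(x-y)\big)}\le\frac1{\mathrm{kl}(y,x)}+\frac\eta{h(y,x)} .$$

**Proof:** (i) We have $\mathrm{kl}(p,q)=D(p,q)+D(1-p,1-q)$, and $D(1-z,1-y)\le D(1-y,1-z)$. With $\ell=\ln(z/y)$,

$$(1+\ell)D(y,z)-D(z,y)=2y\,(e^\ell-1-\ell-\ell^2/2)\ge0.$$

(ii) Put $\alpha=y/x$ and $\beta=(1-x)/(1-y)$. The divergence on the left equals $h(y,x)f_\xi(\alpha,\beta)$, where

$$f_\xi(\alpha,\beta)=\int_\xi^{1-\xi}\frac{(t-\xi)\,dt}{(\alpha+(1-\alpha)t)(1-t+\beta t)} .$$

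On $[0,1]^2$, the continuous functions $1/f_\xi$ decrease to $1/f_0$ as $\xi\downarrow0$. The limit is continuous, because $f_0$ is continuous for $\beta>0$ and tends to infinity uniformly as $\beta\to0$. By Dini's theorem, the convergence is uniform. ∎

Now define

$$S=\sum_{j\ge2}\frac1{k_j},\qquad H=\sum_{j\ge2}\frac1{h_j},\qquad I_1(d)=\frac{e^{-\Lambda d_1}K(d)\,S}r .$$

Roughly, $I_1$ demands more accuracy when a larger fraction of the actions are serious competitors of the best one. By (2), (3) and (4),

$$S\le2H,\qquad s^*(d)/h_2\le I_0(d).\tag{8}$$

**Lemma 5** *There is a constant $C$, depending only on $J$, such that for all large $r$ and all $d\in\mathcal D$,*

$$s^*(d)H/r\le CI_1(d)+I_0(d)/1000 .$$

**Proof:** If $b<1$, then (1) gives $k_j\le h_j/(1-b)$. Hence $H\le S/(1-b)$, and (4) gives the claim.

Suppose $b=1$, so that $a>0$. Fix a large constant $L$, and split the indices $j\ge2$ into three groups.

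- If $\lambda_j\le L$, then $k_j\le(1+L)h_j$ by (3). Together these indices contribute at most $(1+L)e^\Lambda I_1$ to $s^*H/r$.
- If $\lambda_j>L$ and $\lambda_j\ge2\lambda_2$, then $(1-d_2)/(1-d_j)\le e^{-L/2}/a\le1/2$. Thus $h_j\ge(1-d_j)/4$, while $h_2\le1-d_2$. By (8), $s^*/h_j\le4e^{-L/2}I_0/a$.
- If $L<\lambda_j<2\lambda_2$, let $w$ be the maximizer in the definition of $s^*$. Exchanging $\alpha_1$ and $\alpha_j$ gives $s^*\le\mathrm{kl}(d_1,d_j)+w_jk_j$. By (1) and (3), $s^*/h_j\le1/a+2w_jI_0\le(2/(aL)+2w_j)I_0$.

The last two groups contribute at most $\left(4e^{-L/2}/a+2/(aL)+2/r\right)I_0$. This is below $I_0/1000$ when $L$ and $r$ are large. ∎

**The construction.** Fix $\eta\in(0,1)$ and let $I=I_1+\eta I_0$. Choose $\xi\le1/4$ as in Lemma 4(ii), small enough that $e^{\Lambda\xi}\le1+\eta$. Put

$$C_\eta=2+\max_{L\ge1}\{\ln L-\eta(L-1-\ln L)\},\qquad M=1+2C_\eta/\xi^2 .$$

None of these constants depends on $r$. For a given $d$ and for $l\ge2$, set

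$$\tilde x=d_1-\xi g_2,\qquad \tilde y_l=d_l+\xi g_l,\qquad \tilde k_l=\mathrm{kl}(\tilde y_l,\tilde x),\qquad \tilde S=\sum_{l\ge2}1/\tilde k_l .$$

Then $\tilde y_l<\tilde x$. Since $g_2\le g_l$, Lemma 4(ii) gives $\tilde S\le S+\eta H$. Define $n=n^1+3\eta n^0$, where

$$n^1_1=\frac M{h_2},\qquad n^1_j=\frac{e^{-\Lambda\tilde x}}{2c}\left(\frac1{\tilde k_j}+\frac{\tilde S}r\right)\quad(j\ge2).$$

**The vector $n$ covers $I$ for large $r$.** By Lemma 1, it suffices to show that $n^1+2\eta n^0$ covers $I_1$. Let $d'\in\mathrm{Alt}(d)$ have best action $\alpha_j$, largest value $z=d_j'$, and second largest value $y\ge d_1'$. Then

$$I_1(d')=\frac1r\sum_{l\ne j}t_l,\qquad t_l=\frac{e^{-\Lambda z}K(y,z)}{\mathrm{kl}(d_l',z)} .$$

By Lemma 4(i),

$$t_l\le1+\ln(z/y)\le I_0(d').\tag{9}$$

Call an index $l\ge2$ *raised* if $d_l'>\tilde y_l$.

*Case 1: $d_1'\ge\tilde x$, and at most $\eta r$ indices are raised.* The index $j$ is raised. So the index 1 and the raised indices other than $j$ number at most $\eta r$. By (9) they contribute at most $\eta I_0(d')$ to $I_1(d')$, which is covered by $\eta n^0$.

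For any remaining $l$, apply Lemma 3 to $(\tilde y_l,\tilde x,z)$ and to $(\tilde y_j,\tilde x,z)$, and take the geometric mean. This gives

$$t_l\le\frac{e^{-\Lambda z}K(\tilde x,z)}{\mathrm{kl}(\tilde y_l,z)}\le\frac{e^{-\Lambda\tilde x}\,\mathrm{kl}(\tilde y_j,z)}{c\sqrt{\tilde k_j\tilde k_l}}\le\frac{e^{-\Lambda\tilde x}}{2c}\left(\frac1{\tilde k_j}+\frac1{\tilde k_l}\right)\mathrm{kl}(d_j,z).$$

These terms contribute at most $n^1_j\,\mathrm{kl}(d_j,z)$, as required.

*Case 2: $d_1'<\tilde x$, or more than $\eta r$ indices are raised.* Since $\mathrm{kl}\ge D$ and $h_2\le d_1$,

$$\ln(d_1/d_1')\le1+\mathrm{kl}(d_1,d_1')/h_2 .$$

If $L=z/d_1\ge1$, then also $\mathrm{kl}(d_j,z)/h_j\ge D(d_1,z)/d_1=L-1-\ln L$. So, whether or not $z\ge d_1$, (9) yields

$$I_1(d')\le1+\ln\frac z{d_1'}\le C_\eta+\frac{\mathrm{kl}(d_1,d_1')}{h_2}+\eta\,\frac{\mathrm{kl}(d_j,z)}{h_j}.$$

The last two terms are paid for by the part $1/h_2$ of $n^1_1$ and by one copy of $\eta n^0$. It remains to pay for $C_\eta$.

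If $d_1'<\tilde x$, then by (2) the rest of $n_1^1$ contributes at least $(M-1)\xi^2/2=C_\eta$. Otherwise more than $\eta r$ indices are raised, and each has $\mathrm{kl}(d_l,d_l')\ge\xi^2h_l/2$. The second copy of $\eta n^0$ then contributes at least $4\eta^2\xi^2r$, which exceeds $C_\eta$ for large $r$.

**The speed.** Using $\tilde S\le S+\eta H$, (8) and $c>4$, we get

$$|n|\le\frac{e^{-\Lambda d_1}S}c+28\eta H+\frac{M+27}{h_2}.$$

Multiply by $s^*(d)/r$, and apply (4), (8) and Lemma 5. For large $r$, uniformly in $d$,

$$\frac{s^*(d)|n|}r\le\left(\frac1c+28C\eta\right)I_1(d)+\left(\frac{28\eta}{1000}+\frac{M+27}r\right)I_0(d)\le\left(\frac1c+28C\eta\right)I(d).$$

The last step uses $28/1000<1/16\le1/c$. By Theorem 2, $r\rho_r(J)\ge(1/c+28C\eta)^{-1}$ for all large $r$. Since $\eta$ is arbitrary, this matches the upper bound of Section 4.3, and Theorem 1 is proved. ∎

## 5 The Difference between ε-Optimality and the Fixed-Confidence and Fixed-Budget Settings

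Requiring a common error bound corresponds to prescribing $I\equiv1$. The least total of a covering vector is then the characteristic time of [11]. Requiring a common budget fixes the duration instead. In either setting, a lower bound can be obtained by comparing one environment with its alternatives, as in [11, 13, 15].

An ε-optimal scheme can defeat such a comparison by accepting less accuracy in the alternatives. Lemma 2 shows that it can thereby approach $s^*$ at any one environment. It cannot lower its accuracy at every step of a closed cycle, however, and this is why our upper bounds use (5).

The three constants of Theorem 1 come from three kinds of cycle. In the interior of $(0,1)$, the divergence is locally quadratic and the worst cycle doubles the gaps, which gives 16. Near 0, rewards behave like Poisson events and the worst cycle multiplies the top probability by about 4.92, which gives $\kappa$. When both endpoints are available, any one of the $r$ actions can be made the only informative one, and no scheme can improve on the fraction $1/r$.

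## 6 Conclusions

No ε-optimal learning automaton is fastest in all stationary environments. The best guarantee is exactly $1/r$ of the optimal speed, and restricting the range of the reward probabilities improves it asymptotically by the factor $\kappa$ or 16. Running estimates bring no asymptotic advantage in speed. A fixed-structure chain, driven by tests whose length grows arbitrarily slowly, attains every speed that an Estimator Algorithm can attain.

These results concern the limit of high accuracy, and we do not claim that the automaton of Section 4.2 is efficient at small resolutions. The exact value of $\rho_r(J)$ for a fixed $r$ and a restricted range remains open.
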